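\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\allowdisplaybreaks

\begin{document}

\title{Relax-then-Queue: On-Demand AoI Scheduling of Energy Harvesting Sensors with a Budget-Independent Optimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cache-enabled IoT network of Hatami \emph{et al.}, in which an edge node answers requests about $K$ heterogeneous energy harvesting sensors and may command at most $M$ of them per slot. Requests and energy arrivals are independent Bernoulli processes with known rates, links are error-free, batteries are observed, and the age of information (AoI) is capped at $D$. For fixed $\Gamma=M/K$ and large $K$, they gave the bound $D/(\Gamma\sqrt K)$ on the optimality gap of a relax-then-truncate policy. We propose a low-complexity \emph{relax-then-queue} policy whose gap is at most $\min\{2D,7/\Gamma\}/\sqrt K$ for all $K$, $M$, battery sizes and rates. No mixing, non-degeneracy or stability assumption is needed. After tuning one parameter, the gap is at most $2D^{3/2}\sqrt M/K$ and at most $18\sqrt{(1+\bar C^\star)/M}$, where $\bar C^\star$ is the optimal cost. Hence the ratio to the optimum tends to one whenever $\bar C^\star\to\infty$, even for $M=1$. For any nondecreasing age penalty with values in $[0,F]$, the gap is at most $2F/\sqrt K$. These bounds hold against the relaxed lower bound. Against that benchmark, and for every $M\le K/2$, no policy improves the worst-case orders $F/\sqrt K$ (over all penalties) and $\sqrt M/K$ (for the AoI with fixed $D$).
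\end{abstract}

\section{Introduction}

Many Internet of Things (IoT) applications depend on recent measurements from sensors that live on harvested energy. The age of information (AoI) \cite{kaul} measures how recent a measurement is. When measurements matter only at the moments users ask for them, the appropriate metric is the \emph{on-demand AoI} \cite{hatami21}.

Hatami, Leinonen, Chen, Pappas and Codreanu \cite{source} studied this metric for $K$ energy harvesting (EH) sensors, of which at most $M$ may transmit in a slot. The joint state space grows exponentially in $K$. They therefore replace the per-slot constraint by a time average, solve the relaxed problem, and discard surplus commands at random. Their main result \cite[Theorem~3]{source} states that this \emph{relax-then-truncate} policy is asymptotically optimal as $K\to\infty$ with $\Gamma=M/K$ fixed. Its proof gives the large-$K$ bound
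\begin{equation}\label{eq:old}
\frac{D}{\Gamma\sqrt K}
\end{equation}
on the optimality gap, where $D=\Delta^{\max}$ is the cap on the AoI.

Every policy has cost at most $D$, so \eqref{eq:old} is informative only if $M>\sqrt K$. It also grows with the cap, which is largely a modeling device. A massive network with few channels and large ages is thus not covered.

We obtain guarantees for all such networks by queueing surplus commands. The difficulty is that a delayed sensor can lose energy to battery overflow, which disturbs its later commands. We run a virtual copy of each sensor and freeze it while its command waits in a simulated processor-sharing queue. The real battery then always dominates the virtual one. Moreover, the virtual copies have an explicit joint stationary distribution, so no mixing estimate is required.

\subsection{Contributions}

In the model of \cite{source}, recalled in Section~\ref{sec:model}, we prove the following.
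\begin{itemize}
\item The relax-then-queue policy has gap at most $\min\{2D,7/\Gamma\}/\sqrt K$ for every $K$ and $M$. The product of $D$ and $1/\Gamma$ in \eqref{eq:old} becomes a minimum. In particular, for fixed $D$, asymptotic optimality holds uniformly in the budget.
\item With a tuned load, the gap is at most $2D^{3/2}\sqrt{\Gamma}/\sqrt K$, so for fixed $D$ the factor $1/\Gamma$ in \eqref{eq:old} becomes $\sqrt\Gamma$. We also give two bounds that contain neither $K$ nor $D$, in terms of the total request rate and of the optimal cost.
\item For an arbitrary nondecreasing age penalty with values in $[0,F]$, the gap is at most $2F/\sqrt K$.
\item For every $M\le K/2$, we construct networks in which all policies exceed the relaxed lower bound by $\Omega(F/\sqrt K)$ for a step penalty, and by $\Omega(\sqrt M/K)$ for the AoI. The upper bounds for general penalties and for fixed $D$ are therefore order-optimal against this benchmark.
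\end{itemize}

\subsection{Related Work}

Truncation of a relaxed policy was used for AoI scheduling under average power constraints in \cite{tang}, and the approach of \cite{source} was extended to partial battery knowledge in \cite{partial}. The proof in \cite{source} charges a truncation in the slot where it occurs, and does not track its effect on later states. We do not rely on that proof, and we make no claim about the truncation policy itself. Without batteries, asymptotic optimality has been studied for finitely many source classes, both with a proportional budget \cite{maatouk} and with one channel \cite{jiang}.

The problem is a restless bandit, and the relaxation is Whittle's \cite{whittle}. Hong \emph{et al.} \cite{ftva} bound the gap by the largest reward times a synchronization time, divided by $\sqrt K$. For fully heterogeneous arms and a fixed budget fraction, Zhang, Hong and Wang \cite{zhang} obtain $O(1/\sqrt K)$ under a uniform mixing assumption. Narasimha and Gast \cite{mpc} analyze model predictive control under an ergodicity assumption. The constants in these results depend on how fast a single arm mixes or synchronizes, whereas ours are absolute.

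Faster rates are known for identical arms under non-degeneracy and stability conditions \cite{gast,twoset,wcmdp}. Those results are stronger for large $K$ on the instances they cover. Theorem~\ref{th:lower} shows that such rates to the relaxed bound cannot hold throughout the present model.

Our construction borrows three ideas. Steering real arms by stationary virtual copies comes from \cite{ftva}, where the copies run independently and never stop. The product form of closed networks with a processor-sharing node is classical \cite{bcmp,kelly}; we prove the version that we need. Letting a packet scheduler track a simulated processor-sharing server is familiar from fair queueing \cite{parekh}.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}

There are $K$ sensors, $N$ users and an edge node that caches the latest update of each sensor. Slot $t$ occupies the time interval $[t,t+1)$. At its start, user $n$ requests the status of sensor $k$ with probability $p_{k,n}$, independently across users, sensors and slots. Let $w_k(t)\in[0,1]$ be the fraction of users who request sensor $k$, and put
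\[
p_k\triangleq\E[w_k(t)],\qquad p_{\max}\triangleq\max_k p_k,\qquad R\triangleq\sum_k p_k\le K .
\]
The edge node knows all parameters and observes the requests, battery levels and ages. It sets $a_k(t)=1$ to command sensor $k$ and $a_k(t)=0$ otherwise, subject to
\begin{equation}\label{eq:budget}
\sum_{k=1}^K a_k(t)\le M\quad\text{for all }t,
\end{equation}
where $M\in\{1,\dots,K\}$. All links are error-free. We write $\Gamma=M/K$.

\subsection{Energy Harvesting Sensors}

Sensor $k$ has a battery of size $B_k\ge1$. In slot $t$ it harvests $e_k(t)\in\{0,1\}$ units, with mean $\lambda_k>0$, independently of all other arrivals and requests. An update uses one unit. Commanding an empty sensor has no effect, so we require $a_k(t)\le b_k(t)$, where the battery level obeys
\[
b_k(t+1)=\min\{b_k(t)-a_k(t)+e_k(t),B_k\}.
\]
This equation reveals $e_k(t)$ unless $b_k(t)-a_k(t)=B_k$. In that case $e_k(t)$ has no effect, and the edge node can replace it by an independent sample. We may thus assume that $e_k(t-1)$ is known at the start of slot $t$.

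\subsection{On-demand Age of Information}

The AoI is capped at an integer $D\ge2$. We have $\Delta_k(t+1)=1$ if $a_k(t)=1$, and $\Delta_k(t+1)=\min\{\Delta_k(t)+1,D\}$ otherwise. The cost of sensor $k$ in slot $t$ is $w_k(t)\,\varphi(\Delta_k(t+1))$, where the penalty $\varphi:\{1,\dots,D\}\to[0,F]$ is nondecreasing. The on-demand AoI of \cite{source} corresponds to $\varphi(\Delta)=\Delta$ and $F=D$. We call this the \emph{AoI cost}.

\subsection{Problem Formulation}

The average cost of a policy $\pi$, which may be randomized and history-dependent, is
\[
\bar C_\pi\triangleq\limsup_{T\to\infty}\frac1{KT}\sum_{t=0}^{T-1}\sum_{k=1}^K\E_\pi\big[w_k(t)\,\varphi(\Delta_k(t+1))\big].
\]
For an arbitrary initial state, the problem is
\[
(\textbf{P1})\qquad \bar C^\star\triangleq\min\{\bar C_\pi:\ \pi\text{ satisfies \eqref{eq:budget}}\}.
\]

\section{Low-Complexity Algorithm Design: Relax-then-Queue Approach}

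We first solve the relaxed problem. We then couple the resulting per-sensor chains in a virtual network, and finally turn the output of that network into feasible commands.

\subsection{The Relaxed Problem}

A state--action pair of sensor $k$ is a tuple $x=(w,b,\Delta,a)$ with $a\le b$. Its next age is $\Delta^+=1$ if $a=1$, and $\Delta^+=\min\{\Delta+1,D\}$ otherwise. Given a fresh request fraction $w'$ and energy arrival $e$, its next state is
\begin{equation}\label{eq:next}
\big(w',\ \min\{b-a+e,B_k\},\ \Delta^+\big).
\end{equation}
A distribution $y_k$ of $x$ is \emph{balanced} if \eqref{eq:next} has the same law as $(w,b,\Delta)$. Write $c_k=\E_{y_k}[w\varphi(\Delta^+)]$ and $J_k=\E_{y_k}[a]$. For a budget $m\ge0$, consider the linear program
\[
(\textbf{P2})\qquad V(m)\triangleq\min\Big\{\frac1K\sum_k c_k:\ y_1,\dots,y_K\text{ balanced},\ \sum_kJ_k\le m\Big\}.
\]
Never transmitting is feasible, and $V$ is convex and nonincreasing. For $m=M$, this is the linear programming form of the relaxed problem in \cite{source}. Under any policy, every limit point of a sensor's expected state--action frequencies is balanced. Consequently,
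\begin{equation}\label{eq:lb}
V(M)\le\bar C^\star .
\end{equation}

A balanced $y_k$ defines a Markov kernel $P_k$ on its support: form the state \eqref{eq:next}, and draw the action from its conditional law under $y_k$. Then $y_kP_k=y_k$. The chain may be periodic or reducible, but all its states are recurrent. For a state $x$ with $a=1$, let $H(x)$ be the mean number of steps until the next state with $a=1$. Put $H(x)=0$ for the other states.

\begin{lemma}\label{lem:balanced}
Every balanced $y_k$ satisfies $\E_{y_k}[a\Delta]\le1$, $\E_{y_k}[aH]\le1$, and $\Pr_{y_k}(\Delta=j)\le J_k$ for $1\le j<D$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:balanced}.
\end{proof}

\subsection{The Virtual Network}

Fix a \emph{load} $\rho\in[0,1]$, and let $y_1,\dots,y_K$ solve (\textbf{P2}) with $m=\rho M$. Set $\rho_k=J_k/M$, so that $\sum_k\rho_k\le\rho$.

The virtual network runs in continuous time. Its state consists of a set $\Q$ of waiting sensors, called the \emph{pool}, and, for each $k$, a chain state $x_k$ and a timer $u_k$.
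\begin{itemize}
\item If $k\notin\Q$, then $u_k\in(0,1]$ decreases at rate $1$. When it reaches $0$, sensor $k$ takes a \emph{step}: $x_k$ moves according to $P_k$. If the new action is $0$, the timer is reset to $1$. If the new action is $1$, the sensor enters the pool with $u_k=1/M$.
\item If $k\in\Q$, then $x_k$ is frozen and $u_k\in(0,1/M]$ decreases at rate $1/|\Q|$. When it reaches $0$, the sensor leaves the pool with $u_k=1$.
\end{itemize}
Simultaneous events are processed in index order. A stay in the pool lasts at most $K/M$ time units.

On the states in which every member of $\Q$ has action $1$, define the distribution $\nu$ by the following density with respect to the timers:
\begin{equation}\label{eq:nu}
\frac{|\Q|!}{G}\prod_{k=1}^Ky_k(x_k),\qquad G\triangleq\sum_{\mathcal A\subseteq\{1,\dots,K\}}|\mathcal A|!\prod_{k\in\mathcal A}\rho_k .
\end{equation}

\begin{proposition}\label{prop:stationary}
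The distribution $\nu$ is stationary for the virtual network.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:stationary}.
\end{proof}

We start the network from $\nu$. Almost surely, no event occurs at an integer time. Sensor $k$ therefore takes exactly one step in slot $t$ if $k\notin\Q(t)$, and none if $k\in\Q(t)$.

\subsection{Queueing Procedure}

Algorithm~\ref{alg} defines the relax-then-queue policy $\pi_\rho$. Each entry into the pool creates a \emph{ticket}, and tickets are served in first-in first-out order.

\begin{algorithm}[t]
\caption{Relax-then-queue policy $\pi_\rho$}\label{alg}
\begin{algorithmic}[1]
\State Solve (\textbf{P2}) with $m=\rho M$
\State Stay idle until all batteries are full, and call that slot $0$
\State Draw the virtual state from $\nu$, draw each $e_k(-1)$ afresh, and start an empty ticket list
\For{$t=0,1,2,\dots$}
\State Simulate $[t,t+1)$, using $(w',e)=(w_k(t),e_k(t-1))$ in a step of sensor $k$
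\State Append one ticket for each entry into the pool, in order of entry
\State Command the sensors of the first $M$ tickets (all, if fewer), and delete these tickets
\EndFor
\end{algorithmic}
\end{algorithm}

Each input pair is used at most once, and it is independent of the virtual history before the step that uses it. Hence the simulation has exactly the law of the virtual network. The initial idle period has finite mean and does not affect the average cost.

\begin{proposition}\label{prop:feasible}
Each ticket is served no later than the slot in which its sensor leaves the pool, and every commanded sensor has a nonempty battery. Thus $\pi_\rho$ is feasible for (\textbf{P1}).
\end{proposition}
\begin{proof}
See Appendix~\ref{app:feasible}.
\end{proof}

\begin{remark}
Problem (\textbf{P2}) has $O(ND\sum_kB_k)$ variables and is solved offline. The initial pool can be sampled in $O(K^2)$ arithmetic operations by the recursion for elementary symmetric polynomials. Each slot needs $O(K\log K)$ operations besides table lookups. Indeed, it contains $O(K)$ events, and one counter tracks all pool timers because they decrease at a common rate.
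\end{remark}

\section{Optimality Gap of the Relax-then-Queue Approach}

We first bound the cost of $\pi_\rho$ through the mean pool size $q\triangleq\E_\nu|\Q|$. Two lemmas then lead to the main result, Theorem~\ref{th:main}. We close with lower bounds.

\begin{theorem}\label{th:pool}
For every $\rho\in[0,1]$,
\begin{equation}\label{eq:poolF}
\bar C_{\pi_\rho}\le V(\rho M)+\frac{2Fq}{K}.
\end{equation}
For the AoI cost, we also have
\begin{equation}\label{eq:poolA}
\bar C_{\pi_\rho}\le V(\rho M)+\frac{2+7q}{M}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pool}.
\end{proof}

The next two lemmas control the pool size and the cost of lowering the load.

\begin{lemma}\label{lem:q}
We have $q(q+1)\le K$. If $\rho<1$, then also $q\le\rho/(1-\rho)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:q}.
\end{proof}

\begin{lemma}\label{lem:sens}
For the AoI cost, with $\beta\triangleq(D-1)\big(1+p_{\max}(D-2)/2\big)$,
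\[
V(0)-V(M)\le\frac{\beta M}{K},\qquad
V(M/2)-V(M)\le\min\Big\{\frac{2R}{M},\ 4\big(1+V(M)\big)\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sens}.
\end{proof}

\begin{theorem}\label{th:main}
In every network of Section~\ref{sec:model}, the following bounds hold. By \eqref{eq:lb}, they also hold with $\bar C^\star$ in place of $V(M)$.
\begin{enumerate}
\item For every penalty $\varphi$, we have $\bar C_{\pi_1}-V(M)\le 2F/\sqrt K$.
\item For the AoI cost,
\begin{equation}\label{eq:main}
\bar C_{\pi_1}-V(M)\le\frac{\min\{2D,\,7/\Gamma\}}{\sqrt K}.
\end{equation}
\item For the AoI cost and an explicit load $\rho$,
\begin{equation}\label{eq:tuned}
\bar C_{\pi_\rho}-V(M)\le\min\Bigg\{\frac{2D\sqrt{\kappa M}}{K},\ \frac{16\sqrt{1+R}}{M},\ 18\sqrt{\frac{1+V(M)}{M}}\Bigg\},
\end{equation}
where $\kappa\triangleq2+p_{\max}(D-2)\le D$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
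\end{proof}

\begin{remark}
By \eqref{eq:main}, the gap vanishes for any budget if $D=o(\sqrt K)$, and for any cap if $M/\sqrt K\to\infty$. By \eqref{eq:tuned}, $\bar C_{\pi_\rho}/\bar C^\star\to1$ along every sequence of networks with $\bar C^\star\to\infty$. This includes single-channel networks whose sensors are all different.
\end{remark}

\begin{theorem}\label{th:lower}
Let $1\le M\le K/2$.
\begin{enumerate}
\item For every $F>0$, there is a network with identical sensors, a suitable cap and a step penalty in $[0,F]$ such that
\[
\bar C^\star-V(M)\ge\frac{F}{150\sqrt K}.
\]
\item For every $D\ge2$, there is a network with identical sensors and the AoI cost such that
\[
\bar C^\star-V(M)\ge\frac{\sqrt M}{14K}\min\Big\{D-1,\Big\lceil\frac{K}{14M^{3/2}}\Big\rceil\Big\}\ge\frac{\sqrt M}{14K}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}\label{rem:sharp}
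For $M\le K/2$, Theorems~\ref{th:main} and~\ref{th:lower} determine the worst-case order of $\bar C^\star-V(M)$, and show that relax-then-queue attains it, in four cases:
\begin{itemize}
\item $\Theta(F/\sqrt K)$ over all caps and penalties, uniformly in $M$;
\item $\Theta(\sqrt M/K)$ for the AoI cost with fixed $D$;
\item $\Theta(1/\sqrt K)$ for the AoI cost with fixed $\Gamma$, uniformly in $D$;
\item $\Theta(D\sqrt M/K)$ for the AoI cost with $p_{\max}\le1/D$ and $D\le K/M^{3/2}$.
\end{itemize}
These lower bounds concern the distance to $V(M)$. They do not exclude efficient policies that come closer to $\bar C^\star$.
\end{remark}

\section{Numerical Comparison of the Bounds}

The table evaluates \eqref{eq:old} and \eqref{eq:main} for $D=64$ and $\Gamma=0.025$, the setting of \cite[Fig.~2]{source}. The entries are values of the formulas, not simulation results.
\begin{center}
\begin{tabular}{l|ccc}
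$(K,M)$ & $(40,1)$ & $(800,20)$ & $(8000,200)$\\\hline
Bound \eqref{eq:old} & $404.8$ & $90.5$ & $28.6$\\
Bound \eqref{eq:main} & $20.2$ & $4.53$ & $1.43$
\end{tabular}
\end{center}

\section{Conclusion}

Queueing surplus commands while freezing a virtual copy of each waiting sensor gives an on-demand AoI within $\min\{2D,7/\Gamma\}/\sqrt K$ of the optimum. This holds for all network sizes and parameters, given independent Bernoulli inputs, error-free links and observed batteries. Our bounds are order-optimal against the relaxed problem in the cases listed in Remark~\ref{rem:sharp}. For the AoI cost with unrestricted $D$ and vanishing $\Gamma$, they do not match: the worst-case value of $\bar C^\star-V(M)$ lies between $\Omega(1/M+\sqrt M/K)$ and $O(\sqrt K/M)$, and we leave its order open.

\appendices

\section{Proof of Lemma~\ref{lem:balanced}}\label{app:balanced}

Under a balanced law, $\Delta^+$ and $\Delta$ have the same distribution. Taking expectations in $\Delta^+\le\Delta+1-a\Delta$ gives $\E[a\Delta]\le1$.

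Since $D\ge2$, we have $\Delta^+=1$ exactly when $a=1$. For $2\le j<D$, the event $\Delta^+=j$ implies $\Delta=j-1$. Induction on $j$ gives $\Pr(\Delta=j)\le J_k$.

The remaining bound is Kac's argument. Let $(\alpha_l)_{l\in\mathbb Z}$ be the actions of the two-sided stationary chain. Then
\begin{align*}
\E[aH]&=\sum_{j\ge0}\Pr(\alpha_0=1,\ \alpha_1=\dots=\alpha_j=0)\\
&=\sum_{j\ge0}\Pr(\alpha_{-j}=1,\ \alpha_{-j+1}=\dots=\alpha_0=0)\le1,
\end{align*}
because the events in the last sum are disjoint.\hfill$\square$

\section{Proof of Proposition~\ref{prop:stationary}}\label{app:stationary}

Integrating \eqref{eq:nu} over $(x_k,u_k)$ contributes a factor $\rho_k$ if $k\in\Q$, and $1$ otherwise. Hence $\nu$ is a probability distribution, and
\begin{equation}\label{eq:poollaw}
\Pr\nolimits_\nu(\Q=\mathcal A)=\frac{|\mathcal A|!}{G}\prod_{k\in\mathcal A}\rho_k .
\end{equation}

Let $\nu_h$ be the law at time $h$ when the network starts from $\nu$, and take $h<1/(2M)$. Let $\mathcal B_h$ be the set of states in which at least two timers are within $h$ of their upper limits. The density is bounded, so $\nu(\mathcal B_h)=O(h^2)$ as $h\to0$.

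Take a state $(\Q',x',u')\notin\mathcal B_h$ and run the timers backward for time $h$. They grow at rates at most $1$, so at most one of them, say that of sensor $k$, reaches its upper limit. After this event is undone, that timer restarts from $0$ and stays below $h$. Thus at most one event is met, and its type is determined by $\Q'$ and $x'_k$. Up to a null set, there are four cases.

\begin{enumerate}
\item \emph{No event.} The timers are translated, and the density is unchanged.

\item \emph{$k\notin\Q'$ and $x_k'$ has action $0$.} The event was a step that left the pool unchanged. The timers are again translated. Summing over the previous chain state gives the factor $\sum_xy_k(x)P_k(x,x_k')=y_k(x'_k)$.

\item \emph{$k\in\Q'$.} The event was a step, at time $u_k$, that raised the pool size from some $\ell$ to $\ell+1$. Then
\[
u_k'=\frac1M-\frac{h-u_k}{\ell+1},
\]
and every other $u_j'$ equals $u_j$ plus an affine function of $u_k$. The Jacobian is $1/(\ell+1)$, so the factor $\ell!$ becomes $(\ell+1)!$. Summing over the previous chain state gives $y_k(x_k')$ as in case 2.

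\item \emph{$k\notin\Q'$ and $x_k'$ has action $1$.} The event was an exit, at time $(\ell+1)u_k$, that lowered the pool size from some $\ell+1$ to $\ell$. Then $u_k'=1-h+(\ell+1)u_k$, and the other timers have the same form as in case 3. The Jacobian is $\ell+1$, so $(\ell+1)!$ becomes $\ell!$.
\end{enumerate}

In each case, these trajectories contribute exactly the density \eqref{eq:nu} at $(\Q',x',u')$. So $\nu_h\ge\nu$ outside $\mathcal B_h$, and $\|\nu_h-\nu\|_{\mathrm{TV}}\le\nu(\mathcal B_h)=O(h^2)$. Markov kernels do not increase total variation distance. For fixed $t$, it follows that
\[
\|\nu_t-\nu\|_{\mathrm{TV}}\le j\,\|\nu_{t/j}-\nu\|_{\mathrm{TV}}=O(1/j).
\]
Letting $j\to\infty$ gives $\nu_t=\nu$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:feasible}}\label{app:feasible}

\emph{Timing.} Consider a ticket served in slot $t'$. If it was created in that slot, there is nothing to prove. Otherwise, $M$ older tickets were served in slot $t'-1$. Let $t_0$ be the smallest index such that $M$ older tickets were served in each of the slots $t_0,\dots,t'-1$.

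None of these $M(t'-t_0)$ tickets was created before time $t_0$. This is clear if $t_0=0$. If $t_0>0$, fewer than $M$ older tickets were served in slot $t_0-1$, so that slot left no older ticket in the list.

Sensors enter the pool with equal timers, and all pool timers decrease at the same rate. The stays belonging to the older tickets therefore end no later than the stay of our ticket. The timers of these $M(t'-t_0)+1$ stays add up to $t'-t_0+1/M$, and together they decrease at rate at most $1$. Our sensor thus leaves the pool after time $t'$, as claimed.

The next step of this sensor occurs one time unit after its exit, hence in a slot later than $t'$. In particular, no sensor holds two tickets at once.

\emph{Energy.} We show by induction that $b_k(t)\ge b$ whenever sensor $k$ steps into a state $(w,b,\Delta,a)$ in slot $t$. At its first step the real battery is full. Suppose the claim holds in slot $t$, and let the next step occur in slot $t''$.

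By the first part, the sensor is commanded exactly $a$ times in slots $t,\dots,t''-1$. If $a=1$, its battery holds at least $b\ge1$ units when it is commanded. In either case, $b_k(t''-1)-a_k(t''-1)\ge b-a$. Therefore
\[
b_k(t'')\ge\min\{b-a+e_k(t''-1),B_k\},
\]
and the right-hand side is the next virtual battery level.\hfill$\square$

\section{Proof of Theorem~\ref{th:pool}}\label{app:pool}

Fix a sensor $k$, and write $f(j)=\varphi(\min\{j,D\})$. Below, $O(1)$ denotes a quantity bounded independently of the horizon $T$.

\emph{Step 1: Stationary expectations.} Define the virtual cost of slot $t$ as $w\varphi(\Delta^+)$, evaluated at the state entered in that slot, and as $0$ if no step occurs. Given $k\notin\Q(t)$, the state $x_k(t)$ has law $y_k$, and so does its successor. The expected virtual cost of each slot is thus at most $c_k$.

For a state $x$ with action $1$, \eqref{eq:nu} and \eqref{eq:poollaw} give
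\begin{align*}
\Pr\nolimits_\nu(k\in\Q,\ x_k=x)
&=\frac{y_k(x)}{MG}\sum_{\mathcal A\not\ni k}(|\mathcal A|+1)!\prod_{j\in\mathcal A}\rho_j\\
&=\frac{y_k(x)}{M}\,\E_\nu\big[(|\Q|+1)\ind{k\notin\Q}\big]\le y_k(x)\,\frac{1+q}{M}.
\end{align*}
Writing $\Delta(x)$ for the age component of $x$, Lemma~\ref{lem:balanced} yields
\begin{equation}\label{eq:palm}
\E_\nu\big[\ind{k\in\Q}\big(H(x_k)+\Delta(x_k)\big)\big]\le\frac{2(1+q)}{M}.
\end{equation}

\emph{Step 2: Blocks.} Let the $i$th ticket of sensor $k$ be created in slot $t_i$ with chain state $x^{(i)}$, and let its stay in the pool end in slot $s_i$. By recurrence, every ticket is almost surely followed by another. Put
\[
z_i=s_i-t_i,\qquad n_i=t_{i+1}-s_i .
\]
The sensor takes no step in the $z_i$ slots $t_i+1,\dots,s_i$. It steps in each of the $n_i$ slots $s_i+1,\dots,t_{i+1}$. We have $z_i-1\le K/M$ and $\Delta(x^{(i+1)})=\min\{n_i,D\}$. For every function $\psi\ge0$,
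\begin{equation}\label{eq:count}
\sum_{i:\,s_i<T}z_i\,\psi(x^{(i)})\le\sum_{t=0}^{T-1}\ind{k\in\Q(t)}\,\psi(x_k(t)).
\end{equation}

Before slot $s_1$, or in all slots if no ticket is created, the real cost exceeds the virtual cost in only $O(1)$ slots. Indeed, boundedly many of these slots lack a step with action $0$, and after $D$ such steps the virtual age equals $D$.

Block $i$ consists of the slots $s_i,\dots,s_{i+1}-1$. Abbreviate $n=n_i$, $z=z_i$ and $z'=z_{i+1}$, so that the block has $n+z'$ slots. By Proposition~\ref{prop:feasible}, the sensor transmits in one of the slots $t_i,\dots,s_i$. Its real penalty in the $j$th slot of the block is therefore at most $f(j+z)$.

For $2\le j\le n$, the virtual penalty in that slot is $f(j)$, with the same request fraction as the real one. This also holds for $j=1$ if $z=0$. In the remaining slots, we use only that the virtual cost is nonnegative. Request fractions are at most $1$, so the excess of real over virtual cost, in the block or any initial part of it, is at most
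\begin{equation}\label{eq:excess}
\mathcal E_i\triangleq f(1)\ind{z>0}+\sum_{j=1}^{n}\big[f(j+z)-f(j)\big]+\sum_{j=n+1}^{n+z'}f(j+z).
\end{equation}
The expected real cost in the first $T$ slots is thus at most
\[
Tc_k+\E\sum_{i:\,s_i<T}\mathcal E_i+O(1).
\]

\emph{Step 3: General penalties.} The first sum in \eqref{eq:excess} equals $\sum_{l=1}^z[f(n+l)-f(l)]$. Hence $\mathcal E_i\le F(z_i+z_{i+1})$. By \eqref{eq:count} with $\psi=1$ and stationarity,
\[
\E\sum_{i:\,s_i<T}\mathcal E_i\le2FT\Pr\nolimits_\nu(k\in\Q)+O(1).
\]
Summing over $k$, dividing by $KT$ and letting $T\to\infty$ proves \eqref{eq:poolF}.

\emph{Step 4: The AoI cost.} Now $f(j)=\min\{j,D\}$, and \eqref{eq:excess} gives
\[
\mathcal E_i\le\ind{z>0}+zn+z'\Delta(x^{(i+1)})+zz'+\frac{z'(z'+1)}2 .
\]
We apply $zz'\le(z^2+z'^2)/2$ and collect the terms belonging to each ticket. Since
\[
\frac32z_i^2+\frac12z_i+\ind{z_i>0}\le\frac32z_i(z_i-1)+3z_i\le\Big(\frac{3K}{2M}+3\Big)z_i,
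\]
we obtain
\[
\sum_{i:\,s_i<T}\mathcal E_i\le\sum_{i:\,s_i<T}z_i\Big(n_i+\Delta(x^{(i)})+\frac{3K}{2M}+3\Big)+O(1).
\]
The virtual history up to the end of the $i$th stay determines $z_i$ and $s_i$. Given this history, the later chain states of sensor $k$ follow $P_k$ from $x^{(i)}$. We may therefore replace $n_i$ by $H(x^{(i)})$ in expectation. By \eqref{eq:count} and \eqref{eq:palm},
\[
\E\sum_{i:\,s_i<T}\mathcal E_i\le T\Big[\frac{2(1+q)}M+\Big(\frac{3K}{2M}+3\Big)\Pr\nolimits_\nu(k\in\Q)\Big]+O(1).
\]
The average of the bracket over $k$ is
\[
\frac{2(1+q)}M+\frac{3q}{2M}+\frac{3q}K\le\frac{2+7q}M,
\]
which proves \eqref{eq:poolA}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:q}}\label{app:q}

Let $Q=|\Q|$, and let $S_\ell$ be the $\ell$th elementary symmetric polynomial of $\rho_1,\dots,\rho_K$. By \eqref{eq:poollaw}, $\Pr(Q=\ell)=\ell!\,S_\ell/G$.

For positive variables, the means $\bar S_\ell=S_\ell/\binom K\ell$ satisfy Newton's inequalities $\bar S_{\ell-1}\bar S_{\ell+1}\le\bar S_\ell^{\,2}$ \cite[Theorem~51]{hlp}. Hence $\bar S_{\ell+1}\le\bar S_1\bar S_\ell$, and this extends to nonnegative variables by continuity. Since $\bar S_1\le\rho/K$,
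\[
\Pr(Q=\ell+1)\le\rho\Big(1-\frac\ell K\Big)\Pr(Q=\ell),\qquad 0\le\ell\le K .
\]
Multiplying by $\ell+1$ and summing gives
\[
(1-\rho)q+\frac\rho K\,\E[Q(Q+1)]\le\rho .
\]
For $\rho>0$, both claims follow because $\E[Q(Q+1)]\ge q(q+1)$. For $\rho=0$, we have $q=0$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:sens}}\label{app:sens}

Let $y_1,\dots,y_K$ attain $V(M)$. Under each $y_k$, balance implies that $w$ is independent of $\Delta$.

\emph{Zero budget.} We have $V(0)=\frac1K\sum_kp_kD$. For $2\le j<D$, Lemma~\ref{lem:balanced} gives
\[
\E[w\ind{\Delta^+=j}]\le\E[w\ind{\Delta=j-1}]\le p_kJ_k .
\]
Consequently,
\[
p_kD-c_k=\E[w(D-\Delta^+)]\le(D-1)J_k+p_kJ_k\sum_{j=2}^{D-1}(D-j)\le\beta J_k .
\]
Summing over $k$ proves the first bound.

\emph{Half budget.} Fix an integer $d_k\ge1$. Run the stationary chain of $y_k$ and a second sensor from the same state, with the same requests and energy arrivals. The second sensor transmits when the chain has action $1$, unless it has transmitted in the preceding $d_k-1$ slots.

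Its transmissions are a subset of those of the chain, so its battery dominates the chain's and the rule is feasible. Its transmission rate is at most $1/d_k$. Whenever the chain transmits, the second sensor has transmitted in that slot or the preceding $d_k-1$ slots. Its age thus exceeds the chain's by at most $\min\{d_k-1,D\}$. A limit point of its expected frequencies is a balanced law with rate at most $1/d_k$ and cost at most
\[
c_k+p_k\min\{d_k-1,D\}.
\]

With $d_k=\lceil2K/M\rceil$, the total rate is at most $M/2$. This gives $V(M/2)-V(M)\le2R/M$.

Alternatively, take $d_k=\lceil2/J_k\rceil$, leaving sensors with $J_k=0$ unchanged. The total rate is again at most $M/2$. By Lemma~\ref{lem:balanced},
\[
\E[\Delta]=\sum_{j=0}^{D-1}\Pr(\Delta>j)\ge\int_0^D(1-vJ_k)^+\,dv\ge\frac12\min\{1/J_k,D\}.
\]
Since $\Delta\le\Delta^+$ when $a=0$, we also have
\[
p_k\E[\Delta]=\E[w\Delta]\le c_k+\E[a\Delta]\le c_k+1.
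\]
The added cost is therefore at most $p_k\min\{2/J_k,D\}\le4(c_k+1)$. Averaging over $k$ completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The inequality $q(q+1)\le K$ implies $q\le\sqrt K-2/7$, because $(\sqrt K-2/7)(\sqrt K+5/7)\ge K$. Parts 1 and 2 now follow from Theorem~\ref{th:pool} with $\rho=1$.

For part 3, write $\rho=1-\epsilon$, so that $q\le(1-\epsilon)/\epsilon$. Convexity of $V$, Lemma~\ref{lem:sens} and \eqref{eq:poolF} give
\[
\bar C_{\pi_\rho}-V(M)\le\frac{\epsilon\beta M}{K}+\frac{2D(1-\epsilon)}{\epsilon K}.
\]
For $\epsilon=\min\{1,\sqrt{2D/(\beta M)}\}$, the right-hand side is at most $2\sqrt{2D\beta M}/K$. Since $2\beta\le D\kappa$, this is the first bound in \eqref{eq:tuned}.

For $\epsilon\le1/2$, convexity and \eqref{eq:poolA} give
\[
\bar C_{\pi_\rho}-V(M)\le2\epsilon\big[V(M/2)-V(M)\big]+\frac7{\epsilon M}.
\]
By Lemma~\ref{lem:sens}, the choice $\epsilon=1/(2\sqrt{1+R})$ yields the second bound. The choice $\epsilon=1/\big(2\sqrt{M(1+V(M))}\big)$ yields the third. All three bounds are computable, and we use the load that belongs to the smallest.\hfill$\square$

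\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

A finite average-cost Markov decision process has a stationary optimal policy \cite[Ch.~9]{puterman}. Its average cost is the mean one-slot cost under a stationary distribution of the induced chain. We work in this stationary regime.

A centered binomial variable $\xi$ with variance $\sigma^2$ has $\E\xi^4\le3\sigma^4+\sigma^2$. H\"older's inequality, $\sigma^2\le(\E|\xi|)^{2/3}(\E\xi^4)^{1/3}$, then gives
\begin{equation}\label{eq:mad}
\E|\xi|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+1}}.
\end{equation}

\emph{Part 1.} Put $L=K/M\ge2$ and $\tau=\lfloor L/2\rfloor$, so that $L/4\le\tau\le L/2$. Choose $\lambda\in(0,1)$ such that $\theta\triangleq(1-\lambda)^\tau$ satisfies $\theta/\lambda=L-\tau$. Then $\theta\le3\lambda\tau$, so $\theta\le e^{-\lambda\tau}\le e^{-\theta/3}$. This forces $\theta\le4/5$.

Take $N=1$, $p_k=1$, $B_k=1$, $\lambda_k=\lambda$, $D=\tau+1$ and $\varphi(\Delta)=F\ind{\Delta>\tau}$. Call a sensor \emph{covered} in slot $t$ if it transmits in one of the slots $t-\tau+1,\dots,t$. Covered sensors cost $0$, and the others cost $F$.

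Suppose each sensor transmits as soon as it has energy and $\tau$ slots have passed since its last transmission. The mean time between transmissions is $\tau+\theta/\lambda=L$, so the total rate is $M$. Hence $V(M)\le F(1-M\tau/K)$.

Under the optimal policy for (\textbf{P1}), let $M\tau-Y$ be the number of covered sensors in slot $t$. Then $Y\ge0$. With $g=\E Y$,
\[
\bar C^\star-V(M)\ge Fg/K.
\]
Let $\bar a\le M$ be the mean number of transmissions per slot. At most $\bar a\tau$ sensors are covered on average, so $\tau(M-\bar a)\le g$.

Let $U$ and $W$ count the uncovered sensors with $b_k(t)=0$ and $b_k(t)=1$, respectively. Counting all sensors gives
\begin{equation}\label{eq:identity}
U-M(L-\tau)=Y-W .
\end{equation}
Let $Z$ count the sensors with $b_k(t-\tau)-a_k(t-\tau)=0$. A sensor is counted in $U$ exactly when it is counted in $Z$ and harvests nothing in slots $t-\tau,\dots,t-1$. Given $Z$, the variable $U$ is therefore binomial with parameters $Z$ and $\theta$.

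Energy is stored and spent at equal mean rates, so $\lambda\E Z=\bar a$. Thus
\[
\E U=\bar a(L-\tau)\ge\frac{\bar aL}2\ge\frac{K-4g}2 .
\]
Taking expectations in \eqref{eq:identity} gives $\E W=g+(M-\bar a)(L-\tau)\le4g$.

For any constant $c$, we have $\E[\,|U-\theta Z|\mid Z]\le2\E[\,|U-c|\mid Z]$. We combine this with \eqref{eq:identity} and with \eqref{eq:mad}, where $\sigma^2=Z\theta(1-\theta)$ and $3\sigma^2+1\le2K$:
\[
5g\ge\E|U-M(L-\tau)|\ge\frac{\theta(1-\theta)\E Z}{2\sqrt{2K}}
=\frac{(1-\theta)\E U}{\sqrt{8K}}\ge\frac{K-4g}{10\sqrt{8K}} .
\]
Hence $g\ge K/(50\sqrt{8K}+4)\ge\sqrt K/150$.

\emph{Part 2.} Take $N=1$, $p_k=\Gamma$, $B_k=1$ and $\lambda_k=1$. Serving every request is feasible for (\textbf{P2}) with $m=M$, so $V(M)\le\Gamma$. Therefore
\[
K\big(\bar C^\star-V(M)\big)\ge\E\sum_kw_k(t)\big(\Delta_k(t+1)-1\big).
\]
The number $X$ of requests in slot $t$ is binomial, with mean $M$ and variance $\sigma^2\ge M/2\ge1/2$. By \eqref{eq:mad},
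\[
\E(X-M)^+=\frac12\E|X-M|\ge\frac{\sigma}{2\sqrt5}\ge\frac{\sqrt M}7 .
\]
Let $j=\min\{D-1,\lceil K/(14M^{3/2})\rceil\}$. At most $(j-1)M$ sensors have $\Delta_k(t)<j$. Requests are independent of the current ages, so the number $X'$ of requests for these sensors satisfies
\[
\E X'\le(j-1)M^2/K\le\sqrt M/14.
\]
At least $(X-M)^+-X'$ requested sensors have age at least $j$ and are not commanded. Each of them has $\Delta_k(t+1)-1\ge j$. It follows that $K(\bar C^\star-V(M))\ge j\sqrt M/14$.\hfill$\square$

\end{document}
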